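# A short proof of consistency in the semiparametric two-component mixture model with a known component

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g(x)=(1-p)f_0(x)+pf(x-\mu)$ be a mixture in which the density $f_0$ is known and centered, while $p\in(0,1)$, $\mu\neq0$ and the even density $f$ are unknown. Bordes, Delmas and Vandekerkhove estimated these parameters by minimizing a measure of asymmetry over a compact set. They proved strong consistency assuming finite means, one of three identifiability conditions (on variances, tails or supports) and, for the density estimator, conditions on the kernel, the bandwidth and the regularity of the components. We give a much shorter proof. The four assertions of their theorem come from one three-term inequality, used once for each. The condition on variances is handled by an identity in law between two uniformly smoothed variables. Their third moment and Besov assumptions are not needed.

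**Keywords:** Identifiability, minimum contrast, mixture, semiparametric, strong consistency, symmetry.

## 1 Introduction

This note concerns independent observations $X_1,X_2,\dots$ with density

$$g(x)=(1-p_0)f_0(x)+p_0f(x-\mu_0),\qquad x\in\mathbb R.\tag{1}$$

The density $f_0$ is known. The weight $p_0\in(0,1)$, the shift $\mu_0\in\mathbb R^*=\mathbb R\setminus\{0\}$ and the even density $f$ are to be estimated. The model is due to Bordes, Delmas and Vandekerkhove (2006), cited below as BDV, who used it to describe test statistics from microarray experiments. It is related to the mixtures of shifted symmetric laws of Bordes, Mottelet and Vandekerkhove (2006) and Hunter *et al.* (2007). Other estimators and variants of (1) were studied by Bordes and Vandekerkhove (2010), Hohmann and Holzmann (2013) and Patra and Sen (2016); see the survey of Xiang *et al.* (2019).

BDV remove the known component from the empirical distribution and choose the parameter that makes the remainder as symmetric as possible. Their main result (Theorem 1) gives, under identifiability and regularity conditions recalled below, the almost sure convergence of the estimators of $(p_0,\mu_0)$, of the cumulative distribution function (cdf) of $f$, and of $f$ in $L^1$ and uniformly. Their proof, the only one we know for these estimators, follows the scheme of Hunter *et al.* (2007). Four lemmas establish that the empirical contrast converges uniformly and that its limit is continuous with a well separated zero. The functional estimators are then treated by further calculations.

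Our starting point is that the contrast and the functional estimators are all built from one map, which removes the known component and recenters. The continuity of this map takes one line to prove, in any translation invariant norm, and it replaces all of these estimates. To locate the zero of the contrast we work with cdf's rather than densities. Two of the three cases then become almost immediate. As in BDV, two classical theorems on the ordinary kernel estimator of $g$ are quoted. No result of BDV is used.

Section 2 settles identifiability. Section 3 defines the estimators and proves the continuity property, from which the theorem is deduced in Section 4. Section 5 compares the two proofs.

## 2 Identifiability

### 2.1 Assumptions

Throughout, $f_0$ and $f$ have finite first moments and, following BDV, the origin is placed at the mean of $f_0$. Thus $g$ has mean $m=p_0\mu_0\ne0$. We write $G,F_0,F$ for the cdf's of $g,f_0,f$, and work under one of the following conditions.

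**A1.** The density $f_0$ is even and its characteristic function $\varphi_0$ is positive. The variances $\theta_0$ of $f_0$ and $\theta$ of $f$ are finite, and
$$\theta\neq\theta_0+\frac{k\pm2}{3k}\,\mu_0^2\qquad\text{for all integers }k\ge1 .$$

**A2.** We have $f_0>0$, and in at least one of the two tails $x\to+\infty$, $x\to-\infty$,
$$f(x-\beta)/f_0(x)\to0\qquad\text{for all }\beta\in\mathbb R.\tag{2}$$
Moreover, for each $\alpha\in\mathbb R$,
$$f_0(\alpha-x)/f_0(x)\ \text{ tends to }0\text{ or to }+\infty\text{ as }x\to+\infty.\tag{3}$$

**A3.** We have $f>0$, and $f_0$ vanishes outside a bounded interval.

**Remark 1** *These are the conditions of BDV, except that their A1 asks for third moments. In (2) the same tail serves for every $\beta$, which is how their proof uses the condition. Their printed formula could also be read as letting the tail depend on $\beta$. Appendix B shows that the theorem is false under that reading.*

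### 2.2 Identifiability via symmetry

For $p\ne0$ and $\mu\in\mathbb R$ define
$$T_{p,\mu}u=\Big(u_0+\frac{u-u_0}{p}\Big)(\cdot+\mu),\qquad Sv(x)=v(x)+v(-x)-1,$$
where $u_0=F_0$ when $u$ is a cdf and $u_0=f_0$ when $u$ is a density. By (1) and the evenness of $f$,
$$T_{p_0,\mu_0}G=F,\qquad T_{p_0,\mu_0}g=f,\qquad SF=0 .$$

Let $U$ be uniform on $[-1,1]$. If $Z$ has cdf $H$ and is independent of $U$, and $h\ne0$, the convolution formula shows that
$$x\mapsto\frac{H(x+h)-H(x-h)}{2h}\quad\text{is the density of }Z+hU.\tag{4}$$

**Proposition 1** *Assume one of A1–A3. If $p,\mu\in\mathbb R^*$ and $ST_{p,\mu}G=0$ on $\mathbb R$, then $(p,\mu)=(p_0,\mu_0)$.*

**Proof.** Put $\delta=\mu_0-\mu$ and $c=p-p_0$. Then $p\,T_{p,\mu}G(x)=p_0F(x-\delta)+cF_0(x+\mu)$. Since $F(-x-\delta)=1-F(x+\delta)$, the hypothesis reads
$$p_0\,[F(x+\delta)-F(x-\delta)]=c\,[F_0(\mu+x)+F_0(\mu-x)-1],\qquad x\in\mathbb R.\tag{5}$$
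If $\delta=0$ then $c=0$, because the centered density $f_0$ is not symmetric about $\mu\ne0$. Suppose that $\delta\neq0$. By (4) the left side of (5) has integral $2p_0\delta$, so $c\ne0$. We derive a contradiction in each case.

*Under A1.* The right side of (5) is $c\,[F_0(x+\mu)-F_0(x-\mu)]$. By (4), two probability densities are proportional, hence equal:
$$Y+\delta U\ \overset{d}{=}\ Y_0+\mu U,\tag{6}$$
where $Y\sim f$ and $Y_0\sim f_0$ are independent of $U$. The characteristic function of the left side vanishes at $t=\pi/\delta$, and that of the right side is $\varphi_0(t)\sin(\mu t)/(\mu t)$. Hence $\mu/\delta$ is an integer, and $\mu_0=\mu+\delta=\ell\delta$ for some integer $\ell\ne0$. Equating the variances in (6) gives
$$\theta-\theta_0=\frac{\mu^2-\delta^2}{3}=\frac{\ell-2}{3\ell}\,\mu_0^2,$$
which A1 excludes (take $k=|\ell|$).

*Under A2.* Differentiating (5) gives, for almost every $x$,
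$$p_0\,[f(x+\delta)-f(x-\delta)]=c\,[f_0(\mu+x)-f_0(\mu-x)].$$
Divide by $\max\{f_0(\mu+x),f_0(\mu-x)\}$ and let $x\to+\infty$ through such points. By (3) with $\alpha=2\mu$, the right side tends to $|c|>0$ in absolute value. The left side tends to $0$. Indeed, (2) at $+\infty$ gives $f(x\pm\delta)=o(f_0(\mu+x))$, while (2) at $-\infty$ gives $f(x\pm\delta)=f(-x\mp\delta)=o(f_0(\mu-x))$.

*Under A3.* The right side of (5) vanishes for large $x$. The left side never does, since $F$ is strictly increasing. □

## 3 Estimation by symmetrization

We recall the estimators of BDV. Fix $1\le q<\infty$ and a compact set $\nu\subset\mathbb R^*$ containing $\mu_0$. Let $\hat G_n$ be the empirical cdf and $\hat m_n$ the sample mean, which is almost surely nonzero. With $\|\cdot\|_q$ the norm of $L^q(\mathbb R)$, set
$$D(p,\mu)=\|ST_{p,\mu}G\|_q,\qquad D_n(p,\mu)=\|ST_{p,\mu}\hat G_n\|_q,\qquad d_n(\mu)=D_n(\hat m_n/\mu,\mu).$$
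Here $d_n$ is their contrast $\|H_1-H_2\|_q$, since $H_1-H_2=ST_{\hat m_n/\mu,\,\mu}\hat G_n$ in their notation. Let $\hat\mu_n$ be any minimizer of $d_n$ on $\nu$, and put
$$\hat p_n=\hat m_n/\hat\mu_n,\qquad \hat F_n=T_{\hat p_n,\hat\mu_n}\hat G_n .$$
Given bandwidths $b_n>0$ and a symmetric density $K$ with a finite second moment, put also
$$\hat g_n(x)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big),\qquad \tilde f_n=T_{\hat p_n,\hat\mu_n}\hat g_n,\qquad \hat f_n=\frac{\tilde f_n^+}{s_n},$$
where $\tilde f_n^+=\max(\tilde f_n,0)$ and $s_n=\int\tilde f_n^+\ge\int\tilde f_n=1$.

Let $\|\cdot\|$ be an $L^r$ norm, $1\le r<\infty$, or the supremum norm $\|\cdot\|_\infty$. Call a function $v$ *shift-continuous* if $\|v(\cdot+h)-v\|\to0$ as $h\to0$. We do not require $\|v\|$ itself to be finite.

**Proposition 2** *Let $u$ and $u_0$ be shift-continuous, with $\|u-u_0\|<\infty$. If $\|u_n-u\|\to0$ and $(p_n,\mu_n)\to(p,\mu)$ with $p\neq0$, then $\|T_{p_n,\mu_n}u_n-T_{p,\mu}u\|\to0$.*

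**Proof.** The function $v=u_0+(u-u_0)/p$ is shift-continuous. The norm being translation invariant,
$$\|T_{p_n,\mu_n}u_n-T_{p,\mu}u\|\le\frac{\|u_n-u\|}{|p_n|}+\Big|\frac1{p_n}-\frac1p\Big|\,\|u-u_0\|+\|v(\cdot+\mu_n-\mu)-v\|,$$
and each term tends to $0$. □

To pass from $T$ to the contrast we only need the triangle inequality
$$\|Sv-Sw\|_q\le2\|v-w\|_q.\tag{7}$$

**Remark 2** *The minimizer $\hat\mu_n$ exists. Indeed, by (7) and Lemma 1 of Appendix A, $D_n(p,\mu)\le2\|T_{p,\mu}\hat G_n-F\|_q<\infty$. Moreover, $D_n$ is continuous by (7) and Proposition 2, applied to a constant sequence of functions.*

## 4 Consistency

**Theorem 1** *In the setting of Sections 2.1 and 3, assume one of A1–A3. Then, almost surely:*

*(i) $(\hat p_n,\hat\mu_n)\to(p_0,\mu_0)$.*

*(ii) $\|\hat F_n-F\|_\infty\to0$.*

*(iii) $\|\hat f_n-f\|_1\to0$, provided that $b_n\to0$ and $nb_n\to\infty$.*

*(iv) $\|\hat f_n-f\|_\infty\to0$, provided that $b_n\to0$, $nb_n/\log n\to\infty$, both $f_0$ and $f$ are uniformly continuous, and $K$ satisfies Geffroy's conditions:*

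- *(a) $K$ is continuous almost everywhere;*
- *(b) $x\mapsto\sup_{|y-x|<1}K(y)$ is integrable.*

For (iii) and (iv) we quote the same two facts as BDV. They hold for a sample from any density $g$ and have nothing to do with mixtures.

**K1** (Devroye, 1983). If $b_n\to0$ and $nb_n\to\infty$, then $\|\hat g_n-g\|_1\to0$ almost surely.

**K2** (Bosq and Lecoutre, 1987, p. 65). If $K$ satisfies (a) and (b), $b_n\to0$, $nb_n/\log n\to\infty$ and $g$ is uniformly continuous, then $\|\hat g_n-g\|_\infty\to0$ almost surely.

**Proof.** The hypotheses of Proposition 2 on $u_0,u,u_n$ hold almost surely in each row of the following table.

| Part | $u_0,\ u,\ u_n$ | Norm | Why $u_0$ and $u$ are shift-continuous | Why $u_n\to u$ |
|---|---|---|---|---|
| (i) | $F_0,\ G,\ \hat G_n$ | $L^q$ | Lemma 1(a) | Lemma 1(c) |
| (ii) | $F_0,\ G,\ \hat G_n$ | sup | continuous cdf's are uniformly continuous | Glivenko–Cantelli |
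| (iii) | $f_0,\ g,\ \hat g_n$ | $L^1$ | translation is continuous in $L^1$ | K1 |
| (iv) | $f_0,\ g,\ \hat g_n$ | sup | uniform continuity is assumed | K2 |

The norm of $u-u_0$ is finite in the first row by Lemma 1(b), in the last because a uniformly continuous density is bounded, and trivially in the other two. Fix a sample path along which $\hat m_n\to m$ and the relevant convergences of the last column hold.

(i) By Proposition 2 and (7), $D_n(p_n,\mu_n)\to D(p,\mu)$ whenever $(p_n,\mu_n)\to(p,\mu)$ with $p\ne0$, and likewise along subsequences. Let $\mu\in\nu$ be the limit of a subsequence of $(\hat\mu_n)$. Along this subsequence,
$$D(m/\mu,\mu)=\lim d_n(\hat\mu_n)\le\lim d_n(\mu_0)=D(p_0,\mu_0)=0 .$$
The continuous function $ST_{m/\mu,\,\mu}G$ therefore vanishes, and Proposition 1 gives $\mu=\mu_0$. As $\nu$ is compact, $\hat\mu_n\to\mu_0$. Hence $\hat p_n\to m/\mu_0=p_0$.

(ii) Apply Proposition 2 with $(p_n,\mu_n)=(\hat p_n,\hat\mu_n)$.

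(iii), (iv) In the same way, $\|\tilde f_n-f\|\to0$ in the norm concerned. It remains to normalize. Since $f\ge0$, we have $|\tilde f_n^+-f|\le|\tilde f_n-f|$, and so $0\le s_n-1\le\|\tilde f_n-f\|_1$. Thus, in either norm,
$$\|\hat f_n-f\|\le\frac{\|\tilde f_n^+-f\|+(s_n-1)\|f\|}{s_n}\le\|\tilde f_n-f\|+\|f\|\,\|\tilde f_n-f\|_1 .$$
This proves (iii). It also proves (iv), whose hypotheses include those of (iii). □

**Remark 3** *The theorem also holds for the two-parameter estimator in Remarks 1 and 4 of BDV, where $(\hat p_n,\hat\mu_n)$ minimizes $D_n$ over a compact subset of $\mathbb R^*\times\mathbb R^*$ containing $(p_0,\mu_0)$. Any limit point $(p,\mu)$ satisfies $D(p,\mu)\le\lim D_n(p_0,\mu_0)=0$, so Proposition 1 gives (i). The rest is unchanged.*

## 5 Discussion and concluding remarks

Theorem 1 contains Theorem 1 of BDV, with A2 understood as in Remark 1. Their search set, the projection of a compact parameter set containing the true value, is a particular choice of $\nu$. Three of their hypotheses have disappeared: third moments in A1, the Besov condition in (iii), and the uniform continuity of $F_0$ and $F$ in (ii), which is automatic.

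The main saving comes from Proposition 2. It replaces the uniform approximation of $d_n^q$ (their Lemma 3), the continuity estimate for the contrast (Step 1 of their Lemma 4), and the separate decompositions for $\hat F_n$ and $\tilde f_n$. Since the $L^q$ norm is never expanded as an integral of a $q$-th power, the truncation constants and integral bounds of those calculations do not arise.

The second saving comes from (5) and (6). Under A1, a comparison of variances replaces the differentiation of a Fourier identity to third order. It also explains the exceptional values of $\theta$: the $3$ in their denominator comes from $\operatorname{Var}U=1/3$. Under A3, identification reduces to the fact that $F$ is strictly increasing.

The estimators, the conditions A1–A3, the choice of the frequency $\pi/\delta$ and the tail comparison under A2 are due to BDV. Identifying the limit points of a sequence of minimizers is a classical device; see van der Vaart (1998, Chapter 5) for the general theory. Lemma 1 is standard: BDV prove versions of (a) and (b), and take (c) from Hunter *et al.* (2007). Like the original argument, ours gives no rate of convergence.

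## A Technical result

**Lemma 1** *Let $1\le q<\infty$.*

*(a) Every cdf is shift-continuous for $\|\cdot\|_q$.*

*(b) The difference of two cdf's with finite first moments belongs to $L^q$.*

*(c) $\|\hat G_n-G\|_q\to0$ almost surely.*

**Proof.** A difference $w$ of two cdf's has $|w|\le1$, hence $\|w\|_q^q\le\|w\|_1$, and we may take $q=1$. For a cdf $H$, (4) gives $\|H(\cdot+h)-H\|_1=|h|$, which proves (a). With $J=\mathbf 1_{[0,\infty)}$, Fubini's theorem gives $\|H-J\|_1=\int|x|\,dH(x)$, which proves (b). Finally, almost surely, $\hat G_n-J\to G-J$ pointwise by the Glivenko–Cantelli theorem, and
$$\|\hat G_n-J\|_1=\frac1n\sum_{i=1}^n|X_i|\to\|G-J\|_1$$
by the strong law of large numbers. Scheffé's lemma (pointwise convergence together with convergence of the $L^1$ norms implies convergence in $L^1$) gives (c). □

## B The tail condition in A2

This appendix supports Remark 1 and plays no part in the proof of Theorem 1. Let $\phi$ be the standard normal density and $\psi(x)=x^2\phi(x)$. Take
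$$f=\phi,\qquad \mu_0=1,\qquad f_0(x)=\tfrac12\phi(x-1)+\tfrac12\psi(x+1).$$
Then $f_0$ is positive and centered. The ratio in (3) tends to $0$ if $\alpha<0$ and to $+\infty$ if $\alpha\ge0$. The ratio in (2) tends to $0$ at $+\infty$ if $\beta<1$, and at $-\infty$ if $\beta\ge-1$. So every $\beta$ has a suitable tail. However, $T_{-p_0,-1}\,g=\psi$ is even, so $\mu\mapsto D(m/\mu,\mu)$ vanishes at both $1$ and $-1$.

Consistency does fail. Take $q=2$ and $\nu=\{-1,1\}$. Then $d_n(\pm1)=\|R_\pm Z_n\|_2$, where $R_\pm z(x)=z(\pm1+x)+z(\pm1-x)$ and
$$Z_n=\frac{\hat G_n-F_0}{\hat m_n}-\frac{G-F_0}{m}=\frac1{n\hat m_n}\sum_{i=1}^n\xi(X_i),\qquad \xi(y)=\mathbf 1_{[y,\infty)}-G-\frac{y-m}{m}(G-F_0).$$
By the central limit theorem in $L^2$, $\sqrt n\,Z_n$ converges in law to a centered Gaussian element.

If $h\in L^2$ and $\langle h,\xi(X_1)\rangle=0$ almost surely, then $\langle h,\xi(y)\rangle=0$ for all $y$, since $g>0$. Differentiating in $y$ shows that $h$ is almost everywhere constant, so $h=0$. The Gaussian limit therefore has full support, and it charges the nonempty open set $\{z:\|R_-z\|_2<\|R_+z\|_2\}$. It follows that $\liminf_n P(\hat\mu_n=-1)>0$.
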